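# The Optimal Order of Closed-form Filters with Fixed Anchor Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter built on Gaussian PSD Models stores the posterior as a positive semi-definite matrix indexed by $M$ anchor points that do not depend on the observations. We determine how small the order $M$ can be. For non-linear systems in dimension $d$ with small Gaussian noise, it is optimal to place anchors with density $\det(eP^{-1}/8\pi)^{1/2}$, where $P$ is the local covariance of the extended Kalman filter. Our upper and lower bounds match up to a factor $e^{O(\sqrt d)}$, so the constant $e/8\pi$ is exact. The lower bound holds for arbitrary features and update rules. For linear systems we obtain the threshold at every noise level, together with a recursive closed-form filter that attains it. The main tool is a new inequality: for every real $q\ge2$, a matrix-valued kernel dominated pointwise by a Gaussian has Schatten $q$-norm at most that of the Gaussian.

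## 1 Introduction

In a Hidden Markov Model $(X_k,Y_k)$ with transition kernel $Q$ and observation kernel $G$, the filtering distribution $\pi_k$ is the law of $X_k$ given $Y_{1:k}$. It satisfies
$$\pi_k(x)\propto G(x,y_k)\int Q(u,x)\,\pi_{k-1}(u)\,du .$$
Cantelobre, Ciliberto, Guedj and Rudi (2024) make this recursion tractable by replacing $Q$ and $G$ with Gaussian PSD Models (Marteau-Ferey et al., 2020; Rudi and Ciliberto, 2021). Their algorithm, PSDFilter, returns at each step a model whose order does not grow with time.

For very smooth kernels, their bound on this order is a small power of the inverse accuracy. It is multiplied by a constant that depends on the dimension and on Sobolev norms of the kernels, and hence on the noise level. When the noise is small or the dimension is large, this constant decides the cost. We ask how far it can be lowered, by any choice of anchors, learning procedure or compression step.

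This is a question about approximate positive semi-definite rank. That rank is bounded above by truncating the singular value decomposition of an entrywise square root (Ambainis et al., 2003; Jain et al., 2013). Lower bounds are harder to obtain, because a factorization may use a square root with arbitrary signs, or even a matrix-valued one.

The closest lower bounds we know are the mutual information bound (Jain et al., 2013) and the fidelity bound of Lee, Wei and de Wolf (2017), both stated for exact factorizations. For Gaussian noise of variance $s^2$ they give $(c/s^2)^{d/2}$ features per unit volume, with $c=1/(2\pi e)\approx0.059$ and $c=1/(4\pi)\approx0.080$ respectively. Gaussian optimality is also known for the entanglement of Gaussian quantum states (Giedke et al., 2003; Gao and Adesso, 2026). There the entire state is prescribed, whereas a filter only has to reproduce a density.

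### Approach & Contributions

We show that signs and matrix values cannot increase any Schatten norm of order $q\ge2$ of a Gaussian kernel. This identifies the correct constant for approximation in total variation, $c=e/(8\pi)\approx0.108$. We prove:

1. A majorant inequality for Gaussian kernels, and its extension to Gaussian convolution kernels with an arbitrary weight (Theorem 1). It gives a lower bound for non-linear transitions with additive Gaussian noise of any size (Proposition 2).
2. Matching bounds on the order of a filter for non-linear systems with small noise (Theorem 3). The upper bound is attained by Gaussian PSD Models of rank one with a scalar precision.
3. The threshold for linear systems at any noise level, and a recursive filter that attains it (Theorem 4).

Section 2 defines the filters we consider. Sections 3 and 4 state the main results, and Section 5 sketches their proofs. Section 6 treats linear systems. Complete proofs are in the appendices.

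**Notation.** $\|\cdot\|_{TV}$ is the $L^1$ norm, so $\frac12\|p-p'\|_{TV}\le1$ for densities. We identify a kernel with its integral operator, whose Schatten norm is $\|\cdot\|_q$. The Frobenius norm is $\|\cdot\|_F$, and $q=2\alpha$ throughout. We write $\mathcal N(m,W)$ for the Gaussian density and set $\psi_W=\sqrt{\mathcal N(0,W)}$. Three functions recur:
$$D(W)=\det\Big(\frac{e}{8\pi}W^{-1}\Big)^{1/2},\qquad \phi(\alpha)=d\,(\alpha-1-\log\alpha),\qquad \delta(\Delta)=\exp\Big(-\frac{\Delta^2}{4(d+\Delta)}\Big).$$
Note that $\delta(\Delta)\le\varepsilon$ when $\Delta\ge2\sqrt{d\log(1/\varepsilon)}+4\log(1/\varepsilon)$.

## 2 PSD Models with fixed anchor points

Let $k_\eta(x,a)=\exp(-\sum_i\eta_i(x_i-a_i)^2)$. A Gaussian PSD Model of order $M$ is a function $\Phi(x)^\top A\,\Phi(x)$, where $A\succeq0$ and $\Phi(x)=(k_\eta(x,a_j))_{j\le M}$.

**Definition (PSD kernel).** A conditional probability density $\hat p(x|y)$ is a *PSD kernel of order $M$* if
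$$\hat p(x|y)=\operatorname{Tr}\big(A(y)B(x)\big)$$
for measurable maps $A,B$ into the $M\times M$ positive semi-definite matrices. It is *Gaussian* if $B=\Phi\Phi^\top$ with $\Phi$ as above.

**Example (PSDFilter).** Let $\hat Q,\hat G$ be any Gaussian PSD Models, of orders $M_Q,M_G$, and let $\Phi_Q,\Phi_G$ be their features in the variable $x$. The output of PSDFilter has the form
$$\hat\pi_k(x)=\Phi_Q(x)^\top A\,\Phi_Q(x)\cdot\Phi_G(x)^\top A'\,\Phi_G(x),$$
where only $A$ and $A'$ depend on $y_{1:k}$. It is therefore a PSD kernel of order $M_QM_G$, with features $\Phi_Q\otimes\Phi_G$. This remains true after restriction to a cube. After compression onto $M$ anchors chosen in advance, the order is $M$.

**Example (mixtures).** Taking $A$ and $B$ diagonal gives grid filters, and all mixtures of $M$ fixed densities.

Particle filters and the Generalized Gaussian PSD filters of Cantelobre et al. move their anchors with the data, so our lower bounds do not apply to their number of components.

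## 3 Approximating Gaussian transition kernels

### 3.1 A majorant inequality

If $q$ is an even integer, $|K|\le\Gamma$ implies $\|K\|_q\le\|\Gamma\|_q$, as one sees by expanding a trace. For every other finite $q$ the implication fails in general (Peller, 1980; Simon, 1981). We need it for $q$ close to $2$, and it turns out to hold when $\Gamma$ is Gaussian.

**Theorem 1 (Gaussian majorants).** *Let $2\le q<\infty$ and let $K:\mathbb R^d\times\mathbb R^d\to\mathbb C^{N\times N}$ be measurable.*

*(a) Let $\Gamma$ be a positive multiple of a non-degenerate centred Gaussian density on $\mathbb R^{2d}$. If $\|K(u,x)\|_F\le\Gamma(u,x)$, then $\|K\|_q\le\|\Gamma\|_q$.*

*(b) Let $W\succ0$ and $0\le a\in L^2\cap L^q$. If $\|K(u,x)\|_F\le a(u)\,\psi_W(x-u)$, then*
$$\|K\|_q^q\le D(W)^{1-\alpha}\,e^{\phi(\alpha)/2}\int a^q .$$

The constant in (b) is the $q$-th power of the $L^q$ norm of the Fourier transform of $\psi_W$. For scalar phases that depend only on $x-u$, the bound follows from the sharp Hausdorff–Young inequality (Beckner, 1975). Theorem 1 allows any dependence on $(u,x)$.

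### 3.2 A lower bound on the order

**Proposition 2.** *Let $Q(u,\cdot)=\mathcal N(h(u),W)$ with $h$ measurable, and let $U$ be a random vector such that $h(U)$ has a density $\mu$. For every PSD kernel $\hat p$ of order $M$ and every $\Delta>0$,*
$$\tfrac12\,\mathbb E\,\|Q(U,\cdot)-\hat p(\cdot|U)\|_{TV}\ \ge\ \mathbb P\Big(\frac{D(W)}{\mu(h(U))}>Me^{\Delta}\Big)-\delta(\Delta).$$

For instance, suppose that $h(U)$ is uniform on a set of volume $V$ and that $W=s^2I$. If
$$M< V\Big(\frac{e}{8\pi s^2}\Big)^{d/2}e^{-\Delta},$$
then the error is at least $1-\delta(\Delta)$. When $\Delta\gg\sqrt d$, the approximation is almost singular with respect to the true kernel.

## 4 The optimal order for non-linear filtering

### 4.1 Setting

Consider the system
$$X_j=h(X_{j-1})+s\,\xi_j,\qquad Y_j=g(X_j)+s\,\zeta_j,$$
where $X_0$, $\xi_j\sim\mathcal N(0,W)$ and $\zeta_j\sim\mathcal N(0,R)$ are independent, and $W,R\succ0$.

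**Assumption 1.** The maps $h$ and $g$ are $C^2$ diffeomorphisms of $\mathbb R^d$, and $X_0$ has a continuous density $\mu_0$.

Fix $k\ge1$ and let $\mu$ be the density of $h^k(X_0)$. For $m\in\mathbb R^d$, let $u_j=h^{j-k}(m)$ be the noiseless orbit ending at $m$. Write $F_j=\nabla h(u_{j-1})$ and $H_j=\nabla g(u_j)$ for the Jacobian matrices along it. The rescaled covariances of the extended Kalman filter are given by
$$P_1^{-1}=H_1^\top R^{-1}H_1,\qquad P_j^{-1}=(F_jP_{j-1}F_j^\top+W)^{-1}+H_j^\top R^{-1}H_j .$$
Set $P(m)=P_k$, and define the random variable
$$Z=\frac{D(P(m))}{\mu(m)},\qquad m\sim\mu .$$

### 4.2 Matching upper and lower bounds

Let $\mathcal E_s(M)$ be the infimum of $\frac12\mathbb E\|\pi_k-\hat p(\cdot|Y_{1:k})\|_{TV}$ over PSD kernels of order at most $M$. Let $\mathcal E^G_s(M)$ be the same infimum over Gaussian PSD kernels with a scalar precision and with $A(y)$ of rank one.

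**Theorem 3 (Optimal order).** *Under Assumption 1, for all $\kappa,\Delta>0$,*
$$\mathbb P(Z>\kappa e^{\Delta})-\delta(\Delta)\ \le\ \liminf_{s\to0}\mathcal E_s(\kappa s^{-d})\ \le\ \limsup_{s\to0}\mathcal E^G_s(\kappa s^{-d})\ \le\ \mathbb P(Z\ge\kappa e^{-\Delta})+\delta(\Delta).$$

The order needed for a given error is thus $s^{-d}$ times a quantile of $Z$, up to a factor $e^{O(\sqrt d)}$ and a small change in the level of the quantile. The construction places anchors with density about $D(s^2P(m))$, starting with the regions that carry the most probability per anchor.

For PSDFilter, the lower bound applies to $M_QM_G$, however $\hat Q$ and $\hat G$ are chosen. The upper bound shows that neither higher rank nor non-Gaussian features can improve the constant $e/8\pi$.

The theorem also covers models on the cube $(-1,1)^d$, the setting of Cantelobre et al. Suppose that $h,g$ are smooth, and that the noiseless states and observations stay in a compact subset of the cube up to time $k$. Restricting $Q$ and $G$ to the cube and renormalizing then gives smooth mixing kernels, and changes the joint law by $o(1)$ in total variation.

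The limit $s\to0$ is taken at fixed $d$ and $k$. The upper bound concerns the size of the representation: its weights are computed from an approximate posterior mean, and we do not control their numerical conditioning.

## 5 Sketch of the proofs of Theorem 1 and Theorem 3

For Theorem 1(a), we multiply $K$ on both sides by Gaussian windows of precision $t$, centred so as to maximize a normalized Schatten norm. The second-order condition at the maximum bounds a Hessian. A scalar concavity inequality turns this into a bound on the rate at which the norm decreases with $t$, and the bound is exactly the rate for $\Gamma$. As $t\to\infty$, the windowed Gaussian approaches rank one, and $\|\cdot\|_q\le\|\cdot\|_2$ finishes the proof. The windows were suggested by stochastic localization (Eldan, 2013).

For part (b), we pack random translates of a tensor power of $K$ under one wide Gaussian and apply (a).

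For the lower bound in Theorem 3, a PSD kernel of order $M$ has a matrix-valued square root of operator rank at most $M$. We transfer its phases to the square root of the target density and apply Hölder's inequality. Theorem 1 removes the phases. Optimizing over $q$ gives the result, while $q=4$ would only give the constant $1/(4\pi)$.

For the upper bound, the Fourier transform of $\psi_P$ concentrates on an ellipsoid of volume about $D(P)$. We build a periodic set of that density whose Gaussian translates approximate every function with spectrum in the ellipsoid.

## 6 Extension: linear systems at any noise level

Let $X_j=FX_{j-1}+\xi_j$ and $Y_j=HX_j+\zeta_j$, with independent centred Gaussian noises of covariances $W,R\succ0$ and a non-degenerate centred Gaussian $X_0$. The matrices $F\in\mathbb R^{d\times d}$ and $H\in\mathbb R^{d'\times d}$ are arbitrary.

Let $\Sigma_k$ be the covariance of $X_k$ and let $P_k$ be the Kalman covariance. Denote by $\nu_1^2,\dots,\nu_d^2$ the eigenvalues of $P_k^{-1}\Sigma_k$, with $\nu_i\ge1$, and set
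$$S_k=\sum_{i=1}^d\Big(\frac{\nu_i+1}2\log\frac{\nu_i+1}2-\frac{\nu_i-1}2\log\frac{\nu_i-1}2\Big).$$

**Theorem 4 (Order needed to reproduce the Kalman filter).** *Let $\Delta>0$.*

*(a) Every PSD kernel $\hat\pi_k$ of order at most $e^{S_k-\Delta}$ satisfies $\frac12\mathbb E\|\pi_k-\hat\pi_k\|_{TV}\ge1-\delta(\Delta)$.*

*(b) There is a filter $\hat\pi_k\propto\Phi_k^\top A_k\Phi_k$ of order at most $e^{S_k+\Delta}$ such that $\frac12\mathbb E\|\pi_k-\hat\pi_k\|_{TV}\le3\sqrt k\,\delta(\Delta)$ for all $k\ge1$. In linear coordinates that diagonalize $\Sigma_k$ and $P_k$, it is a Gaussian PSD Model whose anchors do not depend on the data. The matrix $A_k$ is a linear function of $A_{k-1}$, with coefficients given in closed form in terms of $y_k$.*

Cantelobre et al. show that Generalized Gaussian PSD Models of order one suffice to approximate linear Gaussian kernels. Theorem 4 therefore gives the cost of fixing the anchors: the order rises from $1$ to $e^{S_k\pm O(\sqrt d)}$.

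To compare exponents, write $\nu_i^{-2}=1-\rho_i^2$. As $\rho_i\to0$, the $i$-th term of $S_k$ is asymptotic to $\frac12\rho_i^2\log(1/\rho_i)$, while the mutual information is only about $\frac12\rho_i^2$. Mixtures are governed by Wyner's common information, which is $\operatorname{artanh}\rho_i\sim\rho_i$ (Wyner, 1975; Xu et al., 2016).

## A Tools

### A.1 Background results

We use the Fourier transform $\mathcal Ff(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. Since $|\mathcal F\psi_W|^2=\mathcal N(0,(16\pi^2W)^{-1})$, we have for all $\alpha>0$
$$\int|\mathcal F\psi_W|^{2\alpha}=D(W)^{1-\alpha}e^{\phi(\alpha)/2}.\tag{1}$$

**Kato–Seiler–Simon inequality** (Simon, 2005, Theorem 4.1). For $2\le q<\infty$, the kernel $w(u)\psi(x-u)$ has Schatten $q$-norm at most $\|w\|_{L^q}\|\mathcal F\psi\|_{L^q}$.

**Mehler's formula.** For $b,v>0$, the kernel $\exp\big(-\frac b2((u^2+x^2)\cosh v-2ux)\big)$ on $\mathbb R^2$ has eigenvalues $\sqrt{2\pi/b}\,e^{-(n+1/2)v}$, $n\ge0$. Its $n$-th eigenfunction is a polynomial of degree $n$ times $\exp(-\frac b2x^2\sinh v)$.

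**Total variation.** For real functions $f,f'$, Cauchy–Schwarz gives
$$\|f^2-f'^2\|_{L^1}\le\|f-f'\|_{L^2}\|f+f'\|_{L^2}.\tag{2}$$
If $f$ is a unit vector and $f'$ is its normalized projection onto a subspace $V$, the right side equals $2\operatorname{dist}(f,V)$.

If $p(y,x)$ is a density and $p'\ge0$ is integrable, the triangle inequality shows that their normalized conditionals satisfy
$$\mathbb E_p\|p(\cdot|Y)-p'(\cdot|Y)\|_{TV}\le2\|p-p'\|_{L^1}.\tag{3}$$

### A.2 Choice of the exponent

**Lemma 5.** *For every $\Delta>0$,*
$$\inf_{\alpha>1}\big(e^{\phi(\alpha)-(\alpha-1)\Delta}\big)^{1/(2\alpha)}\le\delta(\Delta),\qquad \inf_{0<\alpha<1}e^{\phi(\alpha)-(1-\alpha)\Delta}\le\delta(\Delta)^2 .$$

*Proof.* Let $x=\Delta/d$. At $\alpha=e^x$, the first expression has logarithm $-\frac d2(x-1+e^{-x})\le-\frac{dx^2}{2(2+x)}$. At $\alpha=1/(1+x)$, the second has logarithm $-d(x-\log(1+x))\le-\frac{dx^2}{2(1+x)}$. ∎

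### A.3 From PSD kernels to Schatten norms

**Lemma 6.** *Let $\hat p$ be a PSD kernel of order $M$.*

*(i) For any random $Y$ and any statistic $m(Y)$, the kernel $\mathbb E[\hat p(\cdot|Y)\mid m(Y)=m]$ is a PSD kernel of order at most $M$. Its mean TV distance to any target that depends only on $m$ is at most that of $\hat p$.*

*(ii) Suppose that $\hat p(x|m)$ is indexed by $m\in\mathbb R^d$. Let $\mu$ be a density and let $r(m,x)\ge0$ be integrable. There is a matrix-valued kernel $K$ with $\|K(m,x)\|_F\le\sqrt{r(m,x)}$ such that, for all $q\ge2$,*
$$\iint\min(r,\mu\hat p)\le\big(M^{\alpha-1}\|K\|_q^q\big)^{1/q}.$$

*Proof.* We first normalize, as in Lee et al. (2017, Lemma 17). The range of $A(y)$ lies in the subspace $\{v:\int v^*B(x)v\,dx<\infty\}$. Compress $A$ and $B$ to this subspace, and then to the range of $\bar B=\int B$. Conjugating $A$ by $\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}$, we may assume that $\int B=I$ and $\operatorname{Tr}A(y)=1$.

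For (i), replace $A$ by its conditional expectation and apply Jensen's inequality.

For (ii), let $\hat K(m,x)=\sqrt{\mu(m)}\,A(m)^{1/2}B(x)^{1/2}$. Then $\|\hat K(m,x)\|_F^2=\mu\hat p$, so $\|\hat K\|_2=1$. The operator $\hat K$ factors through $\mathbb C^M$, so $\|\hat K\|_{q/(q-1)}\le M^{1/2-1/q}$. Put $K=\hat K\sqrt{r/(\mu\hat p)}$ where $\mu\hat p>0$, and $K=0$ elsewhere. Hölder's inequality for Schatten norms gives
$$\iint\min(r,\mu\hat p)\le\iint\sqrt{r\mu\hat p}=\operatorname{Tr}(K^*\hat K)\le M^{1/2-1/q}\|K\|_q.\qquad∎$$

## B Proof of Theorem 1 and Proposition 2

The case $q=2$ is immediate, so we assume $\alpha>1$.

### B.1 A scalar inequality

Let $\theta(v)=\sinh v\,\coth(\alpha v)$, an even function with $\theta(0)=1/\alpha$.

**Lemma 7.** *For each $v_0>0$ there are $\beta_1\ge\beta_2\ge0$ such that $\theta(v)\le\beta_1\cosh v-\beta_2$ for all real $v$, with equality at $v_0$.*

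*Proof.* We show that $\theta$ is a concave function of $\cosh v$. For $v>0$, its derivative in that variable is
$$\beta(v)=\coth v\,\coth(\alpha v)-\frac{\alpha}{\sinh^2(\alpha v)}.$$
Differentiating in $v$ gives
$$\frac{\sinh^3(\alpha v)}{\alpha^2\cosh(\alpha v)}\,\beta'(v)=2-\frac{\sinh^2(\alpha v)}{\alpha^2\sinh^2v}-\frac{\tanh(\alpha v)}{\alpha\tanh v}.$$
The product of the last two fractions is $\omega(\alpha v)/\omega(v)$, where $\omega(x)=\sinh^3x/(x^3\cosh x)$. The function $\omega$ increases on $(0,\infty)$, because
$$x\sinh x\cosh x\,(\log\omega)'(x)=x(2+\cosh2x)-\tfrac32\sinh2x$$
has non-negative Taylor coefficients. The two fractions therefore have product at least $1$ and sum at least $2$. Hence $\beta'\le0$.

The tangent at $v_0$ gives the inequality, with $\beta_1=\beta(v_0)$ and
$$\beta_2=\beta_1\cosh v_0-\theta(v_0)=\frac{\sinh(2\alpha v_0)-\alpha\sinh(2v_0)}{2\sinh v_0\,\sinh^2(\alpha v_0)}\ge0 .$$
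Taking $v=0$ shows that $\beta_1-\beta_2\ge1/\alpha$. ∎

### B.2 The Hessian of the Schatten norm

Let $L$ be an invertible matrix. For Hermitian matrices $X$ and $Y$, acting on the left and on the right of $L$ respectively, define
$$\langle X\rangle=\frac{\operatorname{Tr}((LL^*)^\alpha X)}{\|L\|_q^q},\qquad\langle Y\rangle=\frac{\operatorname{Tr}((L^*L)^\alpha Y)}{\|L\|_q^q}.$$
Put $\operatorname{Var}X=\langle X^2\rangle-\langle X\rangle^2$, and likewise for $Y$.

**Lemma 8.** *Let $f(z_1,z_2)=\log\|e^{z_1X}Le^{z_2Y}\|_q$. Then $\nabla f(0)=(\langle X\rangle,\langle Y\rangle)$. For any pair $\beta_1,\beta_2$ from Lemma 7, the second derivatives at $0$ satisfy*
$$2(\operatorname{Var}X+\operatorname{Var}Y)\le\beta_1(f_{11}+f_{22})-2\beta_2f_{12}.$$

*Proof.* Write $L_z=e^{z_1X}Le^{z_2Y}$ and $T=L_z^*L_z\succ0$. The gradient is obtained by differentiating $\frac1q\log\operatorname{Tr}T^\alpha$.

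By a singular value decomposition and a rescaling, we may assume that $L=\operatorname{diag}(\sigma_j)$ with $\sigma_j>0$ and $\sum\sigma_j^q=1$. Subtracting multiples of the identity from $X$ and $Y$ changes $f$ by a linear function, so we may also assume that $\langle X\rangle=\langle Y\rangle=0$. At $z=0$ we then have
$$f_{i2}=\operatorname{Tr}\big(Y\,\partial_i(T^\alpha)\big),\qquad\partial_1T=2LXL,\qquad\partial_2T=YT+TY.$$
The formula for the derivative of a matrix function reads
$$\big(\partial_i(T^\alpha)\big)_{jl}=\frac{\sigma_j^q-\sigma_l^q}{\sigma_j^2-\sigma_l^2}\,(\partial_iT)_{jl},$$
where quotients are extended by continuity. Put
$$v_{jl}=\log\frac{\sigma_j}{\sigma_l},\qquad w_{jl}=2(\sigma_j\sigma_l)^\alpha\,\frac{\sinh(\alpha v_{jl})}{\sinh v_{jl}}>0.$$
Using symmetry for $f_{11}$, we obtain
$$f_{11}=\sum_{j,l}w_{jl}\cosh(v_{jl})|X_{jl}|^2,\qquad f_{22}=\sum_{j,l}w_{jl}\cosh(v_{jl})|Y_{jl}|^2,\qquad f_{12}=\sum_{j,l}w_{jl}\operatorname{Re}(X_{jl}\overline{Y_{jl}}).$$
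On the other hand,
$$2\operatorname{Var}X=\sum_{j,l}(\sigma_j^q+\sigma_l^q)|X_{jl}|^2=\sum_{j,l}w_{jl}\,\theta(v_{jl})|X_{jl}|^2,$$
and likewise for $Y$. Apply Lemma 7 to each term, and then use $\beta_2\ge0$ and $|X_{jl}|^2+|Y_{jl}|^2\ge2\operatorname{Re}(X_{jl}\overline{Y_{jl}})$. ∎

### B.3 A maximum principle

Fix $\rho_1,\dots,\rho_d\in(0,1)$. For $t\ge0$ and $w=(u_i,x_i)_{i\le d}\in\mathbb R^{2d}$, let
$$J_t=\bigoplus_{i=1}^d\begin{pmatrix}1+t&-\rho_i\\-\rho_i&1+t\end{pmatrix},\qquad\Gamma_t(w)=e^{-w^\top J_tw/2}.$$
Define $v_i(t)>0$ by $\rho_i\cosh v_i=1+t$. Mehler's formula gives
$$\|\Gamma_t\|_q^q=\prod_i\frac{(2\pi/\rho_i)^\alpha}{2\sinh(\alpha v_i)}.$$
Since $v_i'=1/(\rho_i\sinh v_i)$, it follows that
$$\frac{d}{dt}\log\|\Gamma_t\|_q=-\frac12\sum_i\frac{\coth(\alpha v_i)}{\rho_i\sinh v_i},\qquad\lim_{t\to\infty}\frac{\|\Gamma_t\|_2}{\|\Gamma_t\|_q}=1.\tag{4}$$

**Lemma 9.** *Let $L$ be a square matrix and let $X_i,Y_i$ be real diagonal matrices. For $z=(z_i,z_i')_{i\le d}$, put*
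$$L_{t,z}=e^{\sum_i(z_iX_i-tX_i^2/2)}\;L\;e^{\sum_i(z'_iY_i-tY_i^2/2)}.$$
*Then for all $t\ge0$,*
$$\|L\|_q\le\frac{\|\Gamma_0\|_q}{\|\Gamma_t\|_q}\,\sup_z\,e^{-z^\top J_t^{-1}z/2}\,\|L_{t,z}\|_2 .$$

*Proof.* Both sides are norms in $L$, so by continuity we may take $L$ invertible. Let
$$\Theta(t,z)=\log\|L_{t,z}\|_q-\tfrac12z^\top J_t^{-1}z.$$
The first term grows at most linearly in $z$. The maximum over $z$ is therefore attained, in a set that is bounded locally uniformly in $t$. In particular the maximum is continuous in $t$.

Fix $t$ and a maximizer $z$, and take averages with respect to $L_{t,z}$. The first-order condition is $(\langle X_i\rangle,\langle Y_i\rangle)_i=J_t^{-1}z$. Hence
$$\partial_t\Theta(t,z)=-\frac12\sum_i\big(\langle X_i^2\rangle+\langle Y_i^2\rangle\big)+\frac12|J_t^{-1}z|^2=-\frac12\sum_i(\operatorname{Var}X_i+\operatorname{Var}Y_i).$$
By the second-order condition, the Hessian of $\log\|L_{t,z}\|_q$ in $(z_i,z_i')$ is bounded above by the $i$-th block of $J_t^{-1}$, namely
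$$\frac1{\rho_i\sinh^2v_i}\begin{pmatrix}\cosh v_i&1\\1&\cosh v_i\end{pmatrix}.$$
Apply Lemma 8 with $v_0=v_i$. The matrix $\begin{pmatrix}\beta_1&-\beta_2\\-\beta_2&\beta_1\end{pmatrix}$ is positive semi-definite, so we may replace the Hessian by this upper bound:
$$\operatorname{Var}X_i+\operatorname{Var}Y_i\le\frac{\beta_1\cosh v_i-\beta_2}{\rho_i\sinh^2v_i}=\frac{\coth(\alpha v_i)}{\rho_i\sinh v_i}.$$

By (4), the continuous function $\max_z\Theta(t,z)-\log\|\Gamma_t\|_q$ has a non-negative lower right derivative at every $t$. It is therefore non-decreasing. We conclude using $\Theta(0,0)=\log\|L\|_q$ and $\|L_{t,z}\|_q\le\|L_{t,z}\|_2$. ∎

### B.4 Proof of Theorem 1(a)

**Reductions.** Separate invertible linear changes of $u$ and $x$ multiply all singular values of $K$ and $\Gamma$ by one constant. We use them to turn the diagonal blocks of the precision matrix of $\Gamma$ into identities, and then to diagonalize the off-diagonal block. We may thus assume that $\Gamma=\Gamma_0$, with $\rho_i\in[0,1)$.

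Convergence of kernels in $L^2$ implies convergence in $\|\cdot\|_q$, so we may assume that $K$ is supported in $C\times C$ for a cube $C$. On this set, replacing each zero $\rho_i$ by a small positive number changes $\Gamma_0$ by a factor that tends uniformly to $1$. Since $\|\Gamma_0\|_q$ is continuous in $\rho$, we may assume that all $\rho_i>0$.

**Discretization.** Split $C$ into cells of side $\epsilon$, and let $L$ be the block matrix with blocks $\epsilon^{-d}\int_{I\times I'}K$, indexed by pairs of cells. This is the compression of $K$ to step functions, so $\|L\|_q\to\|K\|_q$ as $\epsilon\to0$.

Let $X_i$ and $Y_i$ act on each cell as multiplication by the $i$-th coordinate of its centre. If $w$ is the centre of $I\times I'$, the corresponding block has Frobenius norm at most $(1+o(1))\epsilon^d\Gamma_0(w)$, uniformly in $w$. Completing the square gives
$$e^{-z^\top J_t^{-1}z}\|L_{t,z}\|_2^2\le(1+o(1))\sum_w\epsilon^{2d}\,\Gamma_t(w-J_t^{-1}z)^2 .$$
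Extended to the whole lattice, this Riemann sum tends to $\|\Gamma_t\|_2^2$, uniformly in the shift. Lemma 9 yields
$$\|K\|_q\le\|\Gamma_0\|_q\,\frac{\|\Gamma_t\|_2}{\|\Gamma_t\|_q}.$$
Let $t\to\infty$ and use (4). ∎

### B.5 Proof of Theorem 1(b)

Let $c=\|\mathcal F\psi_W\|_{L^q}$. By (1), we must show that $\|K\|_q\le c\,\|a\|_{L^q}$.

**Reductions.** Let $a'\ge0$ be a compactly supported step function on a grid, close to $a$ in $L^2\cap L^q$. The kernel $Ka'/a$, set to zero where $a=0$, is dominated by $a'(u)\psi_W(x-u)$. It is within $\|a-a'\|_{L^2}$ of $K$ in $\|\cdot\|_2$. So it suffices to treat step functions.

The claim is invariant under simultaneous dilations and translations of $u$ and $x$. We may therefore assume that $a$ is constant on unit lattice cubes, is supported in $[0,\ell]^d$, and takes $b$ distinct positive values. Constants below may depend on $\ell$ and $q$.

**Indicator weights in high dimension.** Let $r$ be large, $n=rd$ and $\psi=\psi_W^{\otimes r}$. Let $E\subset[0,\ell]^n$ be a union of $|E|\ge1$ unit lattice cubes, and suppose that $\|K'(u,x)\|_F\le1_E(u)\psi(x-u)$. We claim that
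$$\|K'\|_q^q\le Cn^{q+1}|E|\,c^{rq}.\tag{5}$$

Let $V_n$ be the volume of the ball of radius $n^2-\sqrt n$ in $\mathbb R^n$. Select each $\tau\in\mathbb Z^n$ with $|\tau|\le n^2$ independently with probability $1/|E|$. The expected number of selected points is at least $V_n/|E|\ge V_n/\ell^n$, which tends to infinity.

The number of selected translates $E+\tau$ covering a given cube is binomial with mean at most $1$. It reaches $n^2$ with probability at most $1/(n^2)!$, and only $e^{O(n\log n)}$ cubes can be covered. By Chebyshev's inequality and a union bound, for large $n$ there is a selection of at least $V_n/(2|E|)$ translates that covers no cube more than $n^2$ times.

For this selection, form the block-diagonal kernel
$$K^\sharp(u,x)=\bigoplus_\tau K'(u-\tau,x-\tau).$$
Put $\varrho=n^2+\ell\sqrt n$ and $w(u)=\exp\big(\frac n{2q}(1-|u|^2/\varrho^2)\big)$. All the translates lie in the ball of radius $\varrho$, on which $w\ge1$. Hence $\|K^\sharp(u,x)\|_F\le n\,w(u)\psi(x-u)$, and the right side is a non-degenerate Gaussian. Part (a) and the Kato–Seiler–Simon inequality give
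$$\frac{V_n}{2|E|}\|K'\|_q^q\le\|K^\sharp\|_q^q\le n^qc^{rq}\int w^q=n^qc^{rq}\Big(\frac{2\pi e\varrho^2}{n}\Big)^{n/2}.$$
The last factor is at most $C\sqrt n\,V_n$, by Stirling's formula and $\varrho/(n^2-\sqrt n)=1+O(n^{-3/2})$. This proves (5).

**Tensor powers.** The function $a^{\otimes r}$ takes at most $(r+1)^b$ positive values. Split $K^{\otimes r}$ according to the level set containing $u$, and apply (5) to each piece. The triangle inequality gives
$$\|K\|_q^r\le(r+1)^b\,(Cn^{q+1})^{1/q}\,\|a\|_{L^q}^r\,c^r .$$
Take $r$-th roots and let $r\to\infty$. ∎

### B.6 Proof of Proposition 2

By Lemma 6(i), we may assume that $\hat p$ depends only on $m=h(U)$. Let
$$O=\{m:M\mu(m)<D(W)e^{-\Delta}\},\qquad r(m,x)=1_O(m)\,\mu(m)\,\psi_W(x-m)^2.$$
For the kernel $K$ of Lemma 6(ii), Theorem 1(b) gives
$$M^{\alpha-1}\|K\|_q^q\le e^{\phi(\alpha)/2}\int_O\mu\,\Big(\frac{M\mu}{D(W)}\Big)^{\alpha-1}\le e^{\phi(\alpha)-(\alpha-1)\Delta}.$$
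Lemma 5 then shows that $\iint\min(r,\mu\hat p)\le\delta(\Delta)$. The minimum of the two joint densities thus has integral at most $1-\mu(O)+\delta(\Delta)$. Half their TV distance equals one minus this integral. ∎

## C Proof of Theorem 3

### C.1 The posterior is asymptotically Gaussian

Results of this kind are classical (Picard, 1991). We prove the version we need.

**Lemma 10.** *There are statistics $m_s=m_s(Y_{1:k})$ whose laws tend to $\mu$ in total variation as $s\to0$, and such that*
$$\mathbb E\,\|\pi_k-\mathcal N(m_s,s^2P(m_s))\|_{TV}\to0.$$

*Proof.* Let $U=g^{-1}(Y_k)$ and $u_j=h^{j-k}(U)$. Set $\tilde x_j=(X_j-u_j)/s$ and $\tilde y_j=(Y_j-g(u_j))/s$, so that $\tilde y_k=0$.

The map from $(U,\tilde x_{0:k},\tilde y_{1:k-1})$ to $(X_{0:k},Y_{1:k})$ is a bijection with Jacobian $s^{2kd}|\det H_k|$. The density of the new variables therefore converges pointwise to
$$|\det H_k|\,\mu_0(u_0)\prod_{j=1}^k\mathcal N(F_j\tilde x_{j-1},W)(\tilde x_j)\;\mathcal N(H_j\tilde x_j,R)(\tilde y_j).$$
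Integrating over $\tilde y_{1:k-1}$, and then over $\tilde x_0,\dots,\tilde x_k$ in this order, leaves $\mu_0(u_0)/\prod_j|\det F_j|=\mu(U)$. The limit is thus a probability density, and Scheffé's lemma gives convergence in total variation.

Under the limit law, the conditional law of $\tilde x_k$ given $(U,\tilde y)$ is computed by a Kalman filter with a flat prior. It equals $\mathcal N(L(U)\tilde y,P(U))$ for a matrix $L(U)$ that is $C^1$ in $U$. Set $m_s=U+sL(U)\tilde y$. The second claim follows from (3) and the continuity of $P$.

For fixed $\tilde y$, the map $U\mapsto U+sL(U)\tilde y$ tends to the identity in $C^1$ on compact sets. The image of any integrable density under this map therefore tends to that density in total variation. Integrating over $\tilde y$ under the limit law proves the first claim. ∎

### C.2 The lower bound

By Lemmas 10 and 6(i), up to an error $o(1)$ that is uniform in the filter, it suffices to compare
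$$p(m,x)=\mu(m)\,\mathcal N(m,s^2P(m))(x)$$
with $\mu(m)\hat p(x|m)$, where $\hat p$ is a PSD kernel of order $M\le\kappa s^{-d}$.

**Freezing the covariance.** The set $O=\{m:\mu(m)>0,\ D(P(m))>\kappa e^\Delta\mu(m)\}$ is open. Fix $\gamma>0$, and choose finitely many closed cubes $C_l\subset O$ with disjoint interiors and total $\mu$-mass at least $\mu(O)-\gamma$. Let $W_l$ be the value of $P$ at the centre of $C_l$. After subdividing the cubes, uniform continuity gives, for $m\in C_l$,
$$\kappa\mu(m)\le e^{-\Delta}D(W_l),\qquad\|\mathcal N(0,P(m))-\mathcal N(0,W_l)\|_{TV}\le\gamma.\tag{6}$$
Define
$$r(m,x)=\sum_l1_{C_l}(m)\,1_{C_l}(x)\,\mu(m)\,\mathcal N(m,s^2W_l)(x).$$
The mass that leaves each cube vanishes as $s\to0$, so
$$\iint(p-r)_+\le1-\mu(O)+2\gamma+o(1).$$

**Applying the majorant inequality.** The kernel $K$ of Lemma 6(ii) is supported in $\bigcup_lC_l\times C_l$. It is therefore an orthogonal direct sum, and $\|K\|_q^q$ is the sum of the contributions of the blocks. Theorem 1(b), the identity $D(s^2W_l)=s^{-d}D(W_l)$ and (6) give
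$$M^{\alpha-1}\|K\|_q^q\le e^{\phi(\alpha)/2}\sum_l\int_{C_l}\mu\,\Big(\frac{\kappa\mu}{D(W_l)}\Big)^{\alpha-1}\le e^{\phi(\alpha)-(\alpha-1)\Delta}.$$
Since $\min(p,\mu\hat p)\le(p-r)_++\min(r,\mu\hat p)$, Lemma 5 yields
$$\tfrac12\|p-\mu\hat p\|_{TV}\ge\mu(O)-\delta(\Delta)-2\gamma-o(1).$$
Let $s\to0$ and then $\gamma\to0$.

### C.3 Anchor sets of critical density

Wide Gaussians are known to recover band-limited functions on the line (Schlumprecht and Sivakumar, 2009). We combine nested one-dimensional anchor sets, so that a single scalar precision serves ellipsoids of every shape.

**Lemma 11.** *Let $W\succ0$ and $\Delta,\gamma>0$. There is a periodic set $\mathcal A\subset\mathbb R^d$ of density less than $D(W)e^\Delta$ with the following property. For every sufficiently small scalar $\eta>0$ there is $\varrho<\infty$ such that, for all $m\in\mathbb R^d$,*
$$\operatorname{dist}_{L^2}\Big(\psi_W(\cdot-m),\ \operatorname{span}\{k_\eta(\cdot,a):a\in\mathcal A,\ |a-m|\le\varrho\}\Big)\le\delta(\Delta)+\gamma .$$

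*Proof.* Since $k_\eta$ is rotation invariant, we may take $W$ diagonal. We work with complex spans, which does not change the distance from a real function.

**The spectrum.** The set $\Omega=\{\xi:|\mathcal F\psi_W(\xi)|^2\ge e^{-\Delta}/D(W)\}$ is a centred, axis-parallel ellipsoid. Its volume is less than $D(W)e^\Delta$, because $\int|\mathcal F\psi_W|^2=1$. By (1) and Lemma 5,
$$\int_{\Omega^c}|\mathcal F\psi_W|^2\le\inf_{0<\alpha<1}\Big(\frac{e^{-\Delta}}{D(W)}\Big)^{1-\alpha}\int|\mathcal F\psi_W|^{2\alpha}\le\delta(\Delta)^2.\tag{7}$$

**One dimension.** Fix $b>0$ and distinct points $t_1,t_2,\ldots\in[0,b)$. Let $V_n^\eta$ be the closed span of the Gaussians anchored at $\{t_1,\dots,t_n\}+b\mathbb Z$. It contains every function whose Fourier transform is
$$e^{-\pi^2\xi^2/\eta}\sum_{j\le n}c_j(\xi)\,e^{-2\pi i\xi t_j},\tag{8}$$
with $c_j$ bounded and $1/b$-periodic.

Let $r=n/(2b)$, and suppose that $\mathcal Ff$ is bounded and supported in $[-r,r]$. Almost every coset of $\mathbb Z/b$ meets $[-r,r]$ in exactly $n$ consecutive points. Requiring (8) to equal $\mathcal Ff$ at these points is a linear system for the $c_j$. Up to unimodular column factors, its matrix is the Vandermonde matrix with distinct nodes $e^{-2\pi it_j/b}$.

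The system thus has a solution with $|c_j|\le Ce^{\pi^2r^2/\eta}$, where $C$ does not depend on $\xi$ or $\eta$. Outside $[-r,r]$, the function (8) is then bounded by $nCe^{-\pi^2(\xi^2-r^2)/\eta}$, which tends to $0$ in $L^2$. Hence $\operatorname{dist}(f,V_n^\eta)\to0$ as $\eta\to0$.

**Several dimensions.** Define
$$\Lambda=\Big\{n\in\mathbb Z_{\ge1}^d:\Big(\frac{n_i-1}{2b}\Big)_{i\le d}\in\Omega\Big\},\qquad\mathcal A=\{(t_{n_1},\dots,t_{n_d}):n\in\Lambda\}+b\mathbb Z^d .$$
The density $|\Lambda|/b^d$ tends to $\operatorname{vol}\Omega$ as $b\to\infty$. Fix $b$ so that it is less than $D(W)e^\Delta$.

The set $\Lambda$ is downward closed. The closed span $V^\eta$ of the Gaussians anchored at $\mathcal A$ therefore contains $V_{n_1}^\eta\otimes\dots\otimes V^\eta_{n_d}$ for every $n\in\Lambda$.

The functions $f$ with $\operatorname{dist}(f,V^\eta)\to0$ form a closed subspace of $L^2$. By the one-dimensional case, this subspace contains all functions with spectrum in a box $\prod_i[-\frac{n_i}{2b},\frac{n_i}{2b}]$ with $n\in\Lambda$. These boxes cover $\Omega$, so (7) gives
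$$\limsup_{\eta\to0}\ \operatorname{dist}(\psi_W(\cdot-m),V^\eta)\le\delta(\Delta).$$

The translates with $m\in[0,b]^d$ form a compact subset of $L^2$, so this bound is uniform over them. For each small $\eta$, compactness also shows that finitely many anchors achieve distance $\delta(\Delta)+\gamma$ for all these translates. Periodicity extends the conclusion to every $m$. ∎

### C.4 Putting everything together

Let $O'=\{m:D(P(m))e^\Delta<\kappa\mu(m)\}$. As in Section C.2, choose small cubes $C_l\subset O'$ of total mass at least $\mu(O')-\gamma$. We require that $D(W_l)e^\Delta\le\kappa\mu(m)$ on $C_l$ and that the second inequality of (6) holds. Then
$$\sum_l\operatorname{vol}(C_l)\,D(W_l)\,e^\Delta\le\kappa .$$

Apply Lemma 11 to each $W_l$, obtaining sets $\mathcal A_l$ with a common $\eta$ and $\varrho$. Use the precision $\eta/s^2$, and take as anchors the points of $s\mathcal A_l$ within distance $s\varrho$ of $C_l$, for all $l$. The density bound in Lemma 11 is strict, so there are at most $\kappa s^{-d}$ anchors when $s$ is small.

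If $m_s\in C_l$, project $\psi_{s^2W_l}(\cdot-m_s)$ onto the span of these features and output the normalized square of the projection. The projection is non-zero, since all the functions involved are positive. If $m_s$ lies in no cube, output the normalized square of any one feature.

This is a Gaussian PSD kernel of rank one. By (2) and Lemmas 10 and 11, half its mean TV error is at most
$$1-\mu(O')+\delta(\Delta)+3\gamma+o(1).$$
Let $s\to0$ and then $\gamma\to0$. ∎

## D Proof of Theorem 4

### D.1 The lower bound

Choose coordinates in which $\Sigma_k=I$ and $P_k=\operatorname{diag}(1-\rho_i^2)$, with $\rho_i\ge0$. The Kalman mean is then $m_k=(\rho_iU_i)_i$ with $U\sim\mathcal N(0,I)$. When $\rho_i=0$, we take for $U_i$ an independent variable appended to the data. The density $p$ of $(U,X_k)$ is a product of standard bivariate normal densities with correlations $\rho_i$.

Apply Mehler's formula with $\cosh v_i=1/\rho_i$. The squared singular values of $\sqrt p$ are
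$$\lambda_n=\prod_i(1-\tau_i)\tau_i^{n_i},\qquad\tau_i=e^{-2v_i}=\frac{\nu_i-1}{\nu_i+1},\qquad n\in\mathbb Z_{\ge0}^d,$$
where $\tau_i=0$ if $\rho_i=0$. The entropy of $\lambda$ is $S_k$.

The function $\alpha\mapsto\log\sum_n\lambda_n^\alpha$ vanishes at $1$ and has slope $-S_k$ there. Its second derivative is $\sum_{\rho_i>0}v_i^2/\sinh^2(\alpha v_i)\le d/\alpha^2=\phi''(\alpha)$. Therefore
$$\sum_n\lambda_n^\alpha\le e^{\phi(\alpha)-(\alpha-1)S_k}\qquad\text{for all }\alpha>0.\tag{9}$$

Apply Lemma 6 with the statistic $U$ and with $r=p$. By Theorem 1(a) and (9),
$$M^{\alpha-1}\|K\|_q^q\le M^{\alpha-1}\sum_n\lambda_n^\alpha\le e^{\phi(\alpha)-(\alpha-1)\Delta}.$$
Lemma 5 now gives part (a).

### D.2 The anchors

The set $\Lambda=\{n:\lambda_n\ge e^{-S_k-\Delta}\}$ is non-empty, downward closed, and has at most $e^{S_k+\Delta}$ elements. By (9) and Lemma 5,
$$\sum_{n\notin\Lambda}\lambda_n\le\inf_{0<\alpha<1}e^{-(1-\alpha)(S_k+\Delta)}\sum_n\lambda_n^\alpha\le\delta(\Delta)^2.$$

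Put $\eta_i=\nu_i/4$. The singular functions indexed by $\Lambda$ span the same space as the functions $x^nk_\eta(x,0)$, $n\in\Lambda$. The features $\Phi_k=(k_\eta(\cdot,\epsilon n))_{n\in\Lambda}$ span the same space as
$$k_\eta(x,0)\prod_i\Big(\frac{e^{2\epsilon\eta_ix_i}-1}{2\epsilon\eta_i}\Big)^{n_i},\qquad n\in\Lambda.$$
These functions converge in $L^2$ to $x^nk_\eta(x,0)$ as $\epsilon\to0$. For small $\epsilon$, the orthogonal projection $\Pi_k$ onto the span of $\Phi_k$ therefore satisfies
$$\mathbb E\,\|(1-\Pi_k)\sqrt{\pi_k}\|_{L^2}^2\le2\delta(\Delta)^2.\tag{10}$$

### D.3 The recursion

**One Kalman step as an isometry.** We return to the original coordinates. At step $j$, write $P=P_{j-1}$ and
$$P^-=FPF^\top+W,\qquad C=P+PF^\top W^{-1}FP.$$
Woodbury's identity gives $P^{-1}=F^\top(P^-)^{-1}F+C^{-1}$. Moreover,
$$\langle\psi_P(\cdot-m),\psi_P(\cdot-m')\rangle=e^{-(m-m')^\top P^{-1}(m-m')/8}.$$
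It follows that the assignment
$$\psi_P(\cdot-m)\ \longmapsto\ \psi_{P^-}(x-Fm)\,\psi_R(y-Hx)\,\psi_C(z-m)$$
preserves inner products. Translates of $\psi_P$ span a dense subspace, so the assignment extends to a linear isometry $\mathcal I_j$ from $L^2(dx)$ into $L^2(dx\,dy\,dz)$.

Let $\Psi_0=\sqrt{\pi_0}$ and $\Psi_j=\mathcal I_j\Psi_{j-1}$, where $\mathcal I_j$ acts on the variable $x$. By Bayes' rule and induction,
$$\Psi_k(x,y_{1:k},z_{1:k})=\sqrt{p(y_{1:k})\,\pi_k(x)}\;\chi_{y_{1:k}}(z_{1:k}),$$
where $p(y_{1:k})$ is the density of the observations and each $\chi_{y_{1:k}}$ has unit norm in $L^2$.

**Truncation.** Put $\hat\Psi_0=\Psi_0$ and $\hat\Psi_j=\Pi_j\mathcal I_j\hat\Psi_{j-1}$. As for matrix product states (Verstraete and Cirac, 2006), the two terms of
$$\Psi_j-\hat\Psi_j=(1-\Pi_j)\Psi_j+\Pi_j\mathcal I_j(\Psi_{j-1}-\hat\Psi_{j-1})$$
are orthogonal. Together with (10), this gives $\|\Psi_k-\hat\Psi_k\|_{L^2}^2\le2k\,\delta(\Delta)^2$.

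Define $\hat\pi_k(x)\propto\int\hat\Psi_k^2\,dz_{1:k}$. Since $\|\hat\Psi_k\|_{L^2}\le1$, inequalities (2) and (3) give
$$\tfrac12\mathbb E\|\pi_k-\hat\pi_k\|_{TV}\le2\sqrt{2k}\,\delta(\Delta)\le3\sqrt k\,\delta(\Delta).$$

**Closed form.** Set $\Phi_0=\sqrt{\pi_0}$ and $A_0=1$. Define matrices $T_j(y,z)$ by
$$\Pi_j\mathcal I_j(c^\top\Phi_{j-1})=(T_j(y,z)\,c)^\top\Phi_j\qquad\text{for all vectors }c.$$
Then $\hat\pi_k\propto\Phi_k^\top A_k\Phi_k$, where
$$A_j=\int T_j(y_j,z)\,A_{j-1}\,T_j(y_j,z)^\top dz\ \succeq0 .$$

In the coordinates of Section D.1 at time $j-1$, the features have precisions $\nu_i/4$, while $\psi_{P_{j-1}}$ has precisions $\nu_i^2/4\ge\nu_i/4$. Each feature is therefore proportional to a possibly degenerate Gaussian average of translates of $\psi_{P_{j-1}}$. Consequently, every integral that defines $T_j$ and $A_j$ is Gaussian. ∎
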